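# Risk-Averse Learning in Online Convex Games: Optimal Regret from One Sample per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated convex games in which each agent minimizes the Conditional Value at Risk (CVaR) of a random cost and observes only its own realized cost. Existing methods make all agents freeze their actions for many samples at a time, and their guarantees require more than $\epsilon^{-8}$ plays to reach average regret $\epsilon$. We show that freezing is unnecessary. In every convex game with bounded costs, agents that share a random seed and exchange no messages can all achieve regret $\tilde{\mathcal O}(\sqrt{T/\alpha})$ with high probability from one sample per round, where $\alpha$ is the smallest risk level. This is optimal in $T$ and $\alpha$ up to a power of $\ln T$ that depends on the number of agents and the dimension. Our method hides replays of earlier joint actions inside the agents' ordinary randomization. We also show that the dependence on the number of agents cannot be removed. When this number may be polynomial in $T$, the optimal regret is $\tilde\Theta(T^{2/3}\alpha^{-1/3})$, even under centralized control, whereas risk-neutral agents retain the $\sqrt T$ rate.

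## 1. Introduction

In an online convex game, agents repeatedly choose actions and incur costs that depend on everyone's choices. A risk-neutral agent with bandit feedback can guarantee regret $\tilde{\mathcal O}(\sqrt T)$ however many other agents there are (Hazan & Li, 2016; Bubeck et al., 2017; Bakhtiari et al., 2026). An agent concerned with rare large losses may instead measure its cost by CVaR. One sample does not give an unbiased estimate of CVaR. Nor can samples from different rounds simply be pooled, because the cost distribution moves with the unobserved actions of the other agents.

Wang, Shen & Zavlanos (2022) introduced this problem. Their agents jointly hold each action for about $T^a$ plays, with $a\in(0,1)$, and obtain regret $\tilde{\mathcal O}(T^{1-a/4})$ over $T$ such episodes. Average regret $\epsilon$ therefore takes about $\epsilon^{-4-4/a}$ plays. The momentum method of Wang et al. (2022) has the same rate. Later work considers gradient feedback in strongly monotone games (Wang et al., 2024) and cooperative optimization over a communication graph (Wang et al., 2026). For a single agent with a fixed cost distribution, Cardoso & Xu (2019) obtain regret $\tilde{\mathcal O}(\sqrt T)$. A better bandit optimizer does not by itself extend this rate to games. With $T$ plays in blocks of length $n$, the optimization and estimation terms are $\sqrt{nT}$ and $T/\sqrt n$, and they balance at $T^{3/4}$.

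In this paper, we determine the optimal regret when every play counts as a round. For every fixed number of agents it is $\tilde\Theta(\sqrt{T/\alpha})$ (Theorem 1). No smoothness, monotonicity, or regularity of the cost distributions is needed. With many agents, the optimal exponent becomes $2/3$ (Theorems 2 and 3). To our knowledge, these are the first optimal rates for risk-averse self-play in convex games.

The $\sqrt T$ bound rests on three ideas. First, each agent uses a finite set of actions that rarely changes, and gives each action at least inverse polylogarithmic probability. Second, the shared seed occasionally makes all agents repeat the same earlier round. These replays leave the conditional law of the joint action unchanged, so they add no regret. Third, accurate CVaR information arrives only after long delays, and we give a multiscale gradient method that tolerates them.

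Several ingredients come from earlier work. Playing on a grid, cutting the action set, and restarting when the regret is negative follow Hazan & Li (2016). Our convex minorant resembles the perspective extension of Fokkema et al. (2024). Our estimator is a multilevel Monte Carlo estimator (Giles, 2008), a technique applied to CVaR by Levy et al. (2020). Splitting an atom off a distribution is a classical device (Nummelin, 1978). The lower bound uses random Fourier features (Rahimi & Recht, 2007) and moment matching (Lepski et al., 1999; Cai & Low, 2011).

Section 2 defines the problem. Section 3 presents the algorithm and the $\sqrt T$ bound, and Section 4 treats games with many agents. Section 5 concludes. All lemmas are proved in the appendices.

## 2. Problem Definition

There are $N$ agents and $T\ge3$ rounds. In round $t$, agent $i$ chooses $x_{i,t}$ in a compact convex set $\mathcal X_i\subset\mathbb R^d$ with nonempty interior. Unequal dimensions can be padded with dummy coordinates. The agent then observes only the number $J_{i,t}=J_i(x_t,\xi_{i,t})$, where $x_t=(x_{i,t},x_{-i,t})$ is the joint action. The noise is i.i.d. across rounds.

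**Assumption 1.** Each $J_i$ is measurable, takes values in $[0,1]$, and is convex in $x_i$ for every $x_{-i}$ and $\xi_i$.

For a risk level $\alpha_i\in(0,1]$, the CVaR of agent $i$ is
$$C_i(x)=\int_0^1\min\Big\{1,\frac{\mathbb P(J_i(x,\xi_i)>y)}{\alpha_i}\Big\}\,dy .$$
This is the mean of the worst $\alpha_i$-fraction of outcomes, and it is convex in $x_i$ (Rockafellar & Uryasev, 2002). We write $\alpha=\min_i\alpha_i$. The following bound is proved in Appendix A.1.

**Lemma 1.** *Let $\hat C$ be the CVaR of the empirical distribution of $n$ independent samples of $J_i(x,\xi_i)$. Then $\mathbb E\exp\big(\alpha n(\hat C-C_i(x))^2/8\big)\le3$. In particular, $|\mathbb E\hat C-C_i(x)|\le3/\sqrt{\alpha n}$.*

We use the regret of Wang, Shen & Zavlanos (2022),
$$R_i(T)=\sum_{t=1}^TC_i(x_t)-\inf_{z\in\mathcal X_i}\sum_{t=1}^TC_i(z,x_{-i,t}).$$
As in that paper, the goal is an algorithm that gives every agent small regret when all agents follow it. The agents know $N,d,\alpha,T$ and a confidence level $\gamma\in(0,1)$. In place of a common sampling schedule, they share a random seed that is independent of the game.

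Some restriction on the other agents is necessary. Take risk level $1/2$, an action $x\in[0,1]$, a uniform $\xi$ on $[0,1]$, and the cost
$$x\big(y_1\mathbf 1\{\xi\le\tfrac12\}+y_2\mathbf 1\{\xi>\tfrac12\}\big)+\tfrac34(1-x).$$
An opponent who always plays $y=(1,0)$ generates the same feedback law as one who plays $(0,0)$ or $(1,1)$ by fair coin flips. The expected regrets against these two opponents sum to at least $T/4$.

## 3. A Single-Sample Risk-Averse Learning Algorithm

The algorithm has a learning rule and a sampling rule. They use the parameters
$$L=\lceil\log_2T\rceil,\qquad k_*=2+\lceil2d(8d)^d\ln(8T)\rceil,\qquad \kappa=\frac1{400k_*},\qquad\Gamma=16d^2,$$
$$M=\Big(\frac{4d^2}\kappa+1\Big)^d,\qquad \rho=\frac{\kappa}{4\Gamma M^2},\qquad H=Lk_*M .$$
For fixed $d$, the quantities $1/\kappa$, $M$, $1/\rho$ and $H$ have orders $\ln T$, $\ln^dT$, $\ln^{2d+1}T$ and $\ln^{d+2}T$.

### 3.1 Learning with Persistent Actions

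Fix an agent and drop its index. Its loss in round $t$ is the convex function $f_t=C_i(\cdot,x_{-i,t})$ on $\mathcal X=\mathcal X_i$. For an interval $I$ of rounds, let $f_I=\sum_{t\in I}f_t$.

Time is divided into *epochs*, epochs into *stages*, and stages into *segments*. During a segment the agent has a fixed finite *active set* $A$, which can only shrink within a stage. In round $t$ it selects $p_t\in\Delta_\rho(A)$, the set of distributions on $A$ that give every point mass at least $\rho$.

After round $t$, the agent has estimates $\hat f_I(a)$ for all $a\in A$ and all intervals $I$ of the current stage that end at $t$. They are constructed in Section 3.2. For $\sigma\ge1$, we call them *$\sigma$-accurate* if
$$|\hat f_I(a)-f_I(a)|\le\sigma\sqrt{|I|}.\tag{1}$$
The errors need not be centered or additive over intervals. The lemmas of this subsection are deterministic consequences of (1).

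Within a segment, number the rounds $1,2,\dots$, let $q_0$ be uniform on $A$, and use $p_s=q_{s-1}$. If $2^\ell$ is the largest power of two dividing $s$, set
$$q_s=\mathcal P\big(q_{s-2^\ell}-\eta_{\ell+1}\hat f_{(s-2^\ell,s]}\big),\qquad \eta_\ell=\frac{(1+1/L)^{-\ell}}{L\sigma\sqrt{MT}},\tag{2}$$
where $\mathcal P$ is Euclidean projection onto $\Delta_\rho(A)$. Thus the steps taken inside a dyadic block are replaced by a single step based on the estimate for the whole block. The slight decrease of $\eta_\ell$ pays for this replacement, as shown in Appendix A.2.

**Lemma 2.** *Under (1), every initial part $I$ of a segment and every $q\in\Delta_\rho(A)$ satisfy*
$$\sum_{t\in I}\langle p_t-q,f_t\rangle\le E:=7L\sigma\sqrt{MT}.$$

Each stage works on a convex body $K\subseteq\mathcal X$. By John's theorem, it can use affine coordinates in which $\mathbb B\subseteq K\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. In these coordinates define
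$$S=K\cap\tfrac{\kappa}{2d}\mathbb Z^d,\qquad Q=\{0,\pm\tfrac12e_1,\dots,\pm\tfrac12e_d\},\qquad G^\flat(z)=\inf_{s\ge1}s\big(G(z/s)+1\big)-1 .$$
Then $Q\subseteq S$ and $|S|\le M$. If $G$ is convex, then $G^\flat$ is a convex minorant of $G$, because the perspective of a convex function is jointly convex.

---

**Algorithm 1: Learning with persistent actions**

Set $B=B_0:=ME/\kappa$. Each epoch starts at stage $k=1$ with $K_1=\mathcal X$. Stage $k$ starts with $A$ equal to the grid $S$ of $K_k$. In each round:

1. Select $p_t$ by (2).
2. After the round, let $I$ be the stage so far. Set $\mu_k=\min_A\hat f_I$ and $\hat F=(\hat f_I-\mu_k)/B$.
3. Let $P$ be the lower convex envelope of $\hat F$ on $A$, with value $+\infty$ outside $\operatorname{conv}A$. Set $\psi_k=\min\{1,P^\flat\}$.
4. If $\psi_1+\dots+\psi_k\ge1/8$ everywhere on $K_k$, double $B$ and start a new epoch.
5. Otherwise, if $\max_Q\hat F\ge1$, start stage $k+1$ with $K_{k+1}=\{z\in K_k:\psi_k(z)\le1/2\}$.
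6. Otherwise, delete from $A$ every point with $\hat F\ge\Gamma$. If a point is deleted, start a new segment.

---

For $j<k$, the quantities $\psi_j$ and $\mu_j$ keep their values from the end of stage $j$. No point of $Q$ is ever deleted, so $P^\flat$ is finite, nonnegative and continuous on $\mathbb R^d$. In step 5, the failure of step 4 gives a point of $K_k$ with $\psi_k<1/8$. Hence $K_{k+1}$ is again a convex body.

For the analysis, put $F_k=(f_I-\mu_k)/B$ and $\phi_k=F_k^\flat$, both defined on all of $\mathcal X$. The next lemma omits the stage index and is proved in Appendix A.3.

**Lemma 3.** *Under (1), the following hold after step 3 of every round.*

1. *$|\psi-\min\{1,\phi\}|\le9\kappa$ on $K$.*
2. *If $z\in K$ and $\phi(z)<1$ before the round, then the round increases $\phi(z)$ by at most $9\kappa$. Here $\phi=0$ at the start of a stage.*
3. *$\sum_{t\in I}\langle p_t,f_t\rangle\le\mu+3\kappa B$.*
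4. *If $\max_Q\hat F\ge1$, then $\operatorname{vol}\{z\in K:\psi(z)\le\frac12\}\le\big(1-\frac12(8d)^{-d}\big)\operatorname{vol}K$.*

Every completed epoch turns out to have enough negative regret to pay for doubling $B$. This controls both the regret and the number of segments (Appendix A.4).

**Lemma 4.** *If (1) holds through round $t$, then rounds $1,\dots,t$ meet fewer than $H$ segments, and*
$$\sum_{s\le t}\langle p_s,f_s\rangle-\inf_{\mathcal X}f_{[1,t]}\le B_0.$$

### 3.2 Estimating CVaR by Hidden Replay

Set
$$\lambda=\ln\frac{8NMLT^2}{\gamma},\qquad\Lambda=\lceil8\lambda L\rho^{-N}\rceil,\qquad\sigma=\frac{80LNH\lambda}{\rho}\sqrt{\frac\Lambda\alpha}.\tag{3}$$
For each level $\ell=1,\dots,L$, divide time into consecutive *windows* of length $W_\ell=\Lambda2^\ell$. Write $w^+$ for the window that follows $w$ at the same level.

---

**Algorithm 2: Risk-averse learning with hidden replay**

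Each agent runs its own copy of Algorithm 1 with the estimates (4) below. Whenever a window $w$ ends, the seed selects a uniform round $\tau_w\in w$. In round $t$:

1. The seed selects a uniform level $\ell_t\in\{1,\dots,L\}$.
2. The seed selects independent Bernoulli$(\rho)$ coins $\epsilon_{1,t},\dots,\epsilon_{N,t}$.
3. Suppose that $t\in w^+$ for a window $w$ of level $\ell_t$, and that $a=x_{i,\tau_w}$ is active for agent $i$. If $\epsilon_{i,t}=1$, the agent plays $a$. If not, it privately samples from $(p_{i,t}-\rho\mathbf 1_a)/(1-\rho)$.
4. In all other cases, agent $i$ privately samples from $p_{i,t}$.

---

Let $\mathcal F_t$ be the history up to and including step 1 of round $t$. *Given $\mathcal F_t$, the agents' actions are independent and have laws $p_{i,t}$.*

Call $t\in w^+$ a *replay round* of $w$ if $\ell_t$ is the level of $w$ and all $N$ coins equal one. Every agent recognizes these rounds. Unless some agent has started a segment during $w\cup w^+$, the joint action in each of them is exactly $x_{\tau_w}$.

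For a window $w$ of level $\ell$, agent $i$ computes the empirical CVaR of its costs in the first $2^\ell$ replay rounds, and subtracts that of the first $2^{\ell-1}$. Let $D_w$ be this difference clipped to $[-h_\ell,h_\ell]$, where $h_\ell=8\sqrt{\lambda/(\alpha2^\ell)}$. Set $D_w=0$ if there are too few replay rounds. With $\omega_t(a)=\mathbf 1\{x_{i,t}=a\}/p_{i,t}(a)$, the estimate is
$$\hat f_I(a)=\sum_{t\in I}\omega_t(a)J_{i,t}+\sum_{\ell=1}^L\ \sum_{\substack{w\text{ of level }\ell\\ w\cup w^+\subseteq I}}W_\ell\,\omega_{\tau_w}(a)D_w .\tag{4}$$
An agent cannot tell when another agent has changed its active set. Clipping limits the damage from each such change. The following lemma is proved in Appendix B.

**Lemma 5.** *With probability at least $1-\gamma/2$, the following holds for all $t\le T$. If rounds $1,\dots,t$ meet at most $H$ segments of each agent, then all estimates formed after round $t$ are $\sigma$-accurate.*

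### 3.3 Regret Analysis

Below, $c_d$ denotes a constant that depends only on $d$.

**Theorem 1.** *Let Assumption 1 hold, and let all agents follow Algorithm 2. With probability at least $1-\gamma$, every agent satisfies*
$$R_i(T)\le(c_d\ln T)^{(2N+11)d}\,\ln^{3/2}\!\Big(\frac{NT}\gamma\Big)\sqrt{\frac T\alpha}.$$

*Proof.* Work on the event of Lemma 5. If all estimates before round $t$ are accurate, then by Lemma 4 rounds $1,\dots,t$ meet at most $H$ segments of each agent. Lemma 5 then makes the estimates of round $t$ accurate. By induction, (1) holds throughout.

By conditional independence of the actions, $f_t(x_{i,t})-\langle p_{i,t},f_t\rangle$ is a martingale difference bounded by one. Azuma's inequality bounds its sum by $\sqrt{2\lambda T}$ for all agents, except with probability $Ne^{-\lambda}\le\gamma/2$. Lemma 4 now gives
$$R_i(T)\le7\kappa^{-1}M^{3/2}L\sigma\sqrt T+\sqrt{2\lambda T}.$$
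Substitute (3). Apart from the factor $\lambda^{3/2}$, the power of $\ln T$ is $N(d+\frac12)+\frac92d+\frac{13}2\le(2N+11)d$. ∎

The rate $\sqrt{T/\alpha}$ is necessary even for one agent when $\alpha\ge1/T$. Consider the two costs $x\mathbf 1\{\xi\le\alpha(\frac12\pm\epsilon)\}+\frac12(1-x)$ on $[0,1]$, with $\xi$ uniform. Their CVaR values are $\frac12\pm\epsilon x$, and the relative entropy between their observations is $\mathcal O(\alpha\epsilon^2)$ per round. For $\epsilon=c/\sqrt{\alpha T}$ with $c$ small, Pinsker's inequality gives expected regret $\Omega(\epsilon T)$ for one of them.

## 4. Games with Many Agents

The bound of Theorem 1 deteriorates quickly with $N$. We now determine the best rate with only logarithmic dependence on $N$.

### 4.1 Removing the Exponential Dependence on the Number of Agents

Let $T_1=\lceil T^{2/3}\alpha^{-1/3}\rceil$, and compute the parameters of Section 3 for horizon $T_1$, except that $\Lambda=L$ and $\sigma=80L\lambda\rho^{-1}\sqrt{\Lambda/\alpha}$.

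---

**Algorithm 3: Risk-averse learning with dedicated replay**

1. For $T_1$ *ordinary* rounds, run Algorithm 1 with the estimates (4), sampling directly from $p_{i,t}$.
2. Whenever a window $w$ of level $\ell$ ends, draw $\tau_w$ from the seed and insert $2^\ell$ extra rounds in which every agent plays $x_{i,\tau_w}$. Use these rounds only to compute $D_w$. Windows and intervals count ordinary rounds only.
3. Afterwards, repeat the $T_1$ ordinary actions cyclically.

---

**Theorem 2.** *Let Assumption 1 hold, and let all agents follow Algorithm 3. With probability at least $1-\gamma$, every agent satisfies*
$$R_i(T)\le(c_d\ln T)^{8d}\ln\Big(\frac{NT}\gamma\Big)\,T^{2/3}\alpha^{-1/3}.$$

*Proof.* The claim is trivial if $T\le2T_1$. Otherwise every replay is complete and uses the correct joint action. Error (iv) in Appendix B, the only source of the factor $NH$, is therefore absent, and that proof gives (1) with the new $\sigma$. As in Theorem 1, the regret over the ordinary rounds is at most
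$$r=(c_d\ln T)^{8d}\ln(NT/\gamma)\sqrt{T_1/\alpha}.$$
There are at most $\sum_\ell2^\ell T_1/W_\ell=T_1$ extra rounds, and an incomplete last cycle has at most $T_1$ rounds. Each complete cycle adds at most $r$ against any comparator. Hence $R_i(T)\le2T_1+rT/T_1$. ∎

### 4.2 A Matching Lower Bound

We construct a random game with two kinds of agents. *Observers* cannot learn their CVaR unless some small region of joint actions is visited many times. *Core agents* suffer large regret whenever this happens. Let $T$ be large, let all risk levels equal $\alpha\in[1/T,1/2]$, and put
$$n=\lceil T^{2/3}\alpha^{-1/3}\rceil,\qquad m=T^6,\qquad b=64m^3 .$$
Note that $n\le T$ and $n\alpha\ge1$.

**Core agents.** There are $m$ groups of $b$ agents with actions in $[-1,1]$. Let $y\in[-1,1]^m$ be the vector of group averages. Draw an $m\times m$ standard Gaussian matrix $Z$ and independent uniform phases $\varphi_j\in[0,2\pi]$, and set $g_j(y)=\cos(\varphi_j+(Zy)_j)$. An agent of group $j$ that plays $z$ has cost
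$$\tfrac12+\tfrac14\big(z\,g_j(y)+z^2/T\big).$$

**Observers.** There are $2m$ observers with actions in $[0,1]$. Observer $k$ has a partition of $\mathbb R^m$ into cubical *cells* of side $m^{-1/2}$, shifted by $k/(2m^{3/2})$ in every coordinate. Let
$$\chi_k(y)=\min\{1,\ 4m^{3/2}\operatorname{dist}(y,\text{cell boundaries of partition }k)\}.$$
Each coordinate of $y$ can cause $\chi_k(y)<1$ for at most one $k$. Therefore
$$\frac1{2m}\sum_k\chi_k(y)\ge\frac12\quad\text{for every }y.\tag{5}$$

We use the following result (Cai & Low, 2011, Lemma 1). For every even $r>0$, there are probability measures $\nu_+,\nu_-$ on $[-1,1]$ whose moments agree up to order $r$ and for which $\int|\theta|\,d\nu_+-\int|\theta|\,d\nu_-\ge c/r$, where $c>0$ is absolute. Take $r=2\lceil2\ln T\rceil$. Since $\theta^+=(|\theta|+\theta)/2$, we can write
$$\int\theta^+d\nu_\pm=\bar\theta\pm\beta,\qquad\beta\ge c_1/\ln T.$$
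Put $\delta=c_2\beta/(\sqrt{n\alpha}\ln T)$ for a small absolute constant $c_2>0$.

Independently for each observer $k$, draw a uniform sign $s_k$, and give its cells independent parameters $\theta\sim\nu_{s_k}$. When the observer plays $z$ and $y$ lies in a cell with parameter $\theta$, its cost is
$$\tfrac12\chi_k(y)\Big[z\,\mathbf 1\{\xi\le\alpha(1-\delta\theta)\}+(1-z)(1-\delta\bar\theta)\Big],$$
where $\xi$ is uniform on $[0,1]$ and independent across observers. Its CVaR is
$$\tfrac12\chi_k(y)\big[1-\delta\bar\theta-\delta z(\theta^+-\bar\theta)\big].\tag{6}$$

Fix any randomized algorithm that observes all costs and controls all agents. Let $V$ be the event that $y_1,\dots,y_T$ visit some cell of some partition more than $n$ times. The next two lemmas are proved in Appendix C. Their expectations include the draw of the game.

**Lemma 6.** *With probability at least $1-T^{-2}$, the game satisfies Assumption 1 and all costs are $1$-Lipschitz in the joint action. The average expected regret of the core agents is at least $n\,\mathbb P(V)/14-2$.*

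**Lemma 7.** *The average expected regret of the observers is at least $\frac{\delta T}2\big(\frac\beta8-2\mathbb P(V)-2T^{-2}\big)$.*

**Theorem 3.** *There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$ and $\alpha\in[1/T,1/2]$. For every algorithm, centralized or not, there is a game satisfying Assumption 1, with at most $T^{25}$ agents, scalar actions, risk level $\alpha$, and costs that are $1$-Lipschitz in the joint action, such that*
$$\max_i\mathbb E R_i(T)\ge\frac{c\,T^{2/3}\alpha^{-1/3}}{\ln^3T}.$$

*Proof.* The construction has $64m^4+2m\le T^{25}$ agents. If $\mathbb P(V)>\beta/64$, Lemma 6 gives a core agent with expected regret at least $n\beta/896-2$. Otherwise Lemma 7 gives an observer with expected regret at least $\delta\beta T/32$. Both quantities are at least of the stated order. Games that violate the convexity or Lipschitz condition contribute at most $1/T$ to the expectation, so some admissible game attains the bound. ∎

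With $\gamma=1/T$, Theorem 2 matches this bound up to logarithmic factors.

## 5. Conclusion

A fixed number of risk-averse agents can learn in any bounded convex game at the risk-neutral rate $\sqrt T$, up to logarithmic factors, from one cost sample per round. With polynomially many agents, the optimal exponent rises to $2/3$. These results concern rates. The logarithmic factor in Theorem 1 is exponential in $Nd$, whereas the earlier, slower bounds are polynomial in $N$ and $d$, and we make no claim about performance at short horizons. It remains open whether a bound of the form $\mathrm{poly}(N,d,\ln T)\sqrt{T/\alpha}$ holds, and whether the shared seed can be removed.

## A. Proofs of Key Results Supporting Algorithm 1

### A.1 Proof of Lemma 1

Let $\pi(y)$ and $\hat\pi(y)$ be the true and empirical probabilities that the cost exceeds $y$. Put $Y_y=n\big(\sqrt{\hat\pi(y)}-\sqrt{\pi(y)}\big)^2$. The binary relative entropy satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$, so Chernoff's bound gives $\mathbb P(Y_y\ge u)\le2e^{-u}$. Hence $\mathbb Ee^{Y_y/2}\le3$.

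The map $v\mapsto\min\{1,v^2/\alpha_i\}$ is $2/\sqrt\alpha$-Lipschitz. Therefore
$$\alpha n(\hat C-C_i(x))^2/8\le\int_0^1(Y_y/2)\,dy .$$
Jensen's inequality gives the first claim. A second application gives $\mathbb E(\hat C-C_i(x))^2\le8\ln3/(\alpha n)\le9/(\alpha n)$. ∎

### A.2 Proof of Lemma 2

Pad $I$ to length $2^L$ with zero losses, using exact sums in the added updates. Put $r_\ell=2^\ell\eta_0M(1+\ell L\sigma^2)$. We prove by induction on $\ell$ that, whenever $2^\ell$ divides $s$ and $q\in\Delta_\rho(A)$,
$$\sum_{t=s+1}^{s+2^\ell}\langle q_{t-1}-q,f_t\rangle\le\frac{\|q-q_s\|^2}{2\eta_\ell}+r_\ell.\tag{7}$$
For $\ell=0$, this follows from Young's inequality and $\|f_t\|^2\le M$.

Consider a dyadic block of length $2^{\ell+1}$ with halves $I_1=(s,s']$ and $I_2$. Let $q^+=\mathcal P(q_s-\eta_{\ell+1}f_{I_1})$. By (1), (2) and nonexpansiveness of the projection,
$$\|q_{s'}-q^+\|^2\le\eta_{\ell+1}^2M\sigma^22^\ell.$$
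The point $q^+$ minimizes the strongly convex function $\langle\cdot,f_{I_1}\rangle+\|\cdot-q_s\|^2/(2\eta_{\ell+1})$ over $\Delta_\rho(A)$. Applying (7) to $I_1$ with comparator $q^+$, and using $\eta_{\ell+1}\le\eta_\ell$, we therefore get
$$\sum_{t\in I_1}\langle q_{t-1}-q,f_t\rangle\le\frac{\|q-q_s\|^2-\|q-q^+\|^2}{2\eta_{\ell+1}}+r_\ell .$$
For $I_2$, apply (7) and the inequality $\|u+v\|^2\le(1+1/L)\|u\|^2+(1+L)\|v\|^2$. This gives
$$\sum_{t\in I_2}\langle q_{t-1}-q,f_t\rangle\le\frac{\|q-q^+\|^2}{2\eta_{\ell+1}}+\frac L2\eta_{\ell+1}M\sigma^22^\ell+r_\ell .$$
Adding the two bounds proves (7) for $\ell+1$.

At $\ell=L$, the right side of (7) is at most $e/\eta_0+4\eta_0TML^2\sigma^2\le E$. ∎

### A.3 Proof of Lemma 3

Since $B\ge B_0$, we have $1\le\sigma\sqrt T\le\kappa B$. Thus $|\hat F-F|\le\kappa$ on $A$. A minimizer of $\hat F$ is never deleted, so one round changes $\mu$ by an amount in $[-2\kappa B,3\kappa B]$. Here $\mu=0$ and $F=0$ at the start of a stage. Consequently, one round changes $F$ by at most $3\kappa$ at every point of $\mathcal X$. Steps 5 and 6 of the preceding round now imply
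$$-\kappa\le F\le1+4\kappa\ \text{ on }Q,\qquad-\kappa\le F\le\Gamma+4\kappa\ \text{ on }A.\tag{8}$$
Note also that $\operatorname{conv}Q$ contains the cube $[-\frac1{2d},\frac1{2d}]^d$.

*Deleted points remain costly.* Suppose that $a$ was deleted when the normalized loss was $F'$, so that $F'(a)\ge\Gamma-\kappa$. The function $G=F-F'$ is convex, being a constant plus a positive multiple of the later losses. By (8), $|G|\le2$ on $Q$. Since $-a/(2d^2)\in\operatorname{conv}Q$,
$$G(a)\ge(1+2d^2)G(0)-2d^2G\big(-a/(2d^2)\big)\ge-2-8d^2 .$$
Hence $F(a)>2$. It follows that every grid point with $F\le2$ is active.

*The envelope approximates $F$.* Convexity gives $F\le P+\kappa$. Conversely, let $v\in K$ satisfy $F(v)\le2$. The vertices of a grid cube containing $(1-\kappa)v$ have the form $(1-\kappa)v+\kappa u$ with $\|u\|_\infty\le1/(2d)$. They lie in $K$ and satisfy $F\le(1-\kappa)F(v)+2\kappa\le2$, so they are active. Thus
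$$0\le P((1-\kappa)v)\le(1-\kappa)F(v)+3\kappa.\tag{9}$$
In particular, $F\ge-4\kappa$ on $K$.

*Part 1.* Let $z\in K$. If $P^\flat(z)<1$, its infimum can be restricted to $s<2$, so $\phi(z)\le P^\flat(z)+2\kappa$.

If $\phi(z)<1$, its infimum can be restricted to those $s$ with $s(F(z/s)+1)<2$. These satisfy $s<2/(1-4\kappa)$ and $F(z/s)<1$. With $s'=s/(1-\kappa)$, inequality (9) gives
$$s'\big(P(z/s')+1\big)\le s\big(F(z/s)+1\big)+\frac{4\kappa s}{1-\kappa}\le s\big(F(z/s)+1\big)+9\kappa .$$
Thus $P^\flat(z)\le\phi(z)+9\kappa$. The two implications prove part 1.

*Part 2.* Before the round, the infimum defining $\phi(z)$ can be restricted to $s\le3$. The round increases $F$ by at most $3\kappa$.

*Part 3.* Let $a^*$ be a current minimizer of $\hat F$. It has been active throughout the stage. In each segment $I'$, apply Lemma 2 to the comparator that puts mass $\rho$ on every other active point and the rest on $a^*$. By (8) at the two ends of $I'$, each point $a$ active in $I'$ has $f_{I'}(a)-f_{I'}(a^*)\le4\Gamma B$. There are at most $M$ segments, so
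$$\sum_{t\in I}\langle p_t,f_t\rangle\le f_I(a^*)+4\Gamma M^2\rho B+ME\le\mu+3\kappa B .$$

*Part 4.* By convexity, $F$ attains its maximum over $Q$ at some $v\ne0$, and $F(v)\ge1-\kappa$. Since $F(v)\ge F(0)$, we have $F(rv)\ge1-\kappa$ for $1\le r\le2$. Let $z=7v/4$. Considering $s\le7/4$ and $s>7/4$ separately gives $\phi(z)\ge3/4-7\kappa$. By part 1, $\psi(z)>1/2$.

The convex set $\{\psi\le1/2\}$ therefore misses at least half of the ball of radius $1/8$ about $z$. This ball lies in $\mathbb B\subseteq K$, and $\operatorname{vol}K\le d^d\operatorname{vol}\mathbb B$. ∎

### A.4 Proof of Lemma 4

Consider a round in stage $k\le k_*$ of an epoch, so that $k\kappa\le1/400$. Let $\Phi=\phi_1+\dots+\phi_k$, a convex function on $\mathcal X$. Lemma 3(1) gives
$$\Phi\ge\psi_1+\dots+\psi_k-9k\kappa\quad\text{on }K_k.\tag{10}$$

*A point where $\Phi$ is small.* Before this round, some $z_0\in K_k$ had $\sum_j\psi_j(z_0)<1/8$, where we set $\psi_k=0$ at the start of stage $k$. This is trivial in the first round of an epoch. Otherwise it follows from the failure of step 4 in the preceding round, since such a point survives step 5. Parts 1 and 2 of Lemma 3 show that after the present round
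$$\Phi(z_0)\le\tfrac18+9k\kappa+9\kappa\le\tfrac14 .$$

*Points outside $K_k$.* Let $z\in\mathcal X\setminus K_k$. By continuity, the line segment from $z_0$ to $z$ contains a point $v$ with $\max_{j<k}\psi_j(v)=1/2$. Then $v\in K_k$, and (10) gives $\Phi(v)>3/8>\Phi(z_0)$. Convexity yields
$$\Phi(z)>3/8\quad\text{for all }z\in\mathcal X\setminus K_k.\tag{11}$$

*Number of stages.* Since $\mu_j\ge-\kappa B$, we have $\Phi\le\sum_jF_j\le T/B+k\kappa\le T$ on $\mathcal X$. Thus $\Phi\le3/8$ on $z_0+(\mathcal X-z_0)/(8T)$, and this set lies in $K_k$ by (11). Lemma 3(4) gives
$$(8T)^{-d}\le\exp\big(-\tfrac12(k-1)(8d)^{-d}\big).$$
Hence $k<k_*$, and stage $k_*$ is never reached.

*Number of epochs.* When an epoch ends, (10) gives $T/B+k\kappa\ge1/8-9k\kappa$, so $B\le10T$. Since $B_0\ge400$, there are at most $L$ epochs. Each stage has at most $M$ segments, so there are fewer than $H$ segments in all.

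*Regret.* By Lemma 3(3) and $F_j\ge\phi_j$, the regret of the current epoch against any $z\in\mathcal X$ is at most $B(3k\kappa-\Phi(z))$. By (10) and (11), this is always at most $12k\kappa B\le0.03B$. When the epoch ends, it is at most $(0.03-\frac18)B\le-0.06B$.

Every completed epoch thus has negative regret. The last completed epoch also offsets the unfinished one, whose threshold is twice as large. The total regret is therefore at most $0.03B_0$. ∎

## B. Proof of the Key Result Supporting Algorithm 2

We prove Lemma 5. For a window $w$ of level $\ell$ with $w^+\subseteq[1,T]$, the number of replay rounds is binomial with mean at least $8\lambda2^\ell$. By Chernoff's bound, it is below $2^\ell$ with probability at most $e^{-\lambda}$. There are at most $T$ such windows, and we exclude these events.

Fix an agent $i$, a deterministic interval $I\subseteq[1,T]$, and an index $j\le M$. Enumerate the grid of each stage. Let $a_t$ be the $j$th point of the current grid if it exists and is active, and the current origin otherwise. Then $a_t$ is $\mathcal F_t$-measurable, and $\omega_t:=\omega_t(a_t)\le1/\rho$. We compare (4), computed with these weights, to $\sum_{t\in I}f_t(a_t)$. This covers every estimate that the algorithm uses. Put
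$$U=\rho^{-1}\sqrt{\lambda\Lambda|I|/\alpha},\qquad\text{so that}\qquad\rho^{-1}h_\ell\sqrt{W_\ell|I|}=8U\ \text{ for every }\ell .$$

Let $c_\ell(x)$ be the expected empirical CVaR of $2^\ell$ samples at $x$. In particular, $c_0(x)=\mathbb EJ_i(x,\xi_i)$. Lemma 1 gives
$$|c_\ell-c_{\ell-1}|\le h_\ell,\qquad|C_i-c_L|\le3/\sqrt{\alpha T}.$$

*Ideal replays.* Define $D_w^*$ like $D_w$, but from the values $J_i(x_{\tau_w},\xi)$, where $\xi$ runs over the noise variables of the first $2^\ell$ replay rounds. Pad with independent copies if there are too few. Replay rounds are determined by the levels and coins alone. Hence, given the history at the end of $w$, just before $\tau_w$ is drawn, $\tau_w$ is uniform and these noise variables are i.i.d. and independent of it. Moreover, $D_w^*$ is determined by the end of $w^+$.

By Lemma 1, each of the two empirical CVaR values differs from $C_i(x_{\tau_w})$ by more than $h_\ell/2$ with probability at most $3e^{-\lambda}$. Clipping therefore changes the mean of their difference by at most $6e^{-\lambda}\le1/T$. So the conditional mean of $W_\ell\,\omega_{\tau_w}D^*_w$ is within $W_\ell/(\rho T)$ of $\sum_{t\in w}\omega_t(c_\ell-c_{\ell-1})(x_t)$.

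*One level.* The level-$\ell$ sum in (4) differs from $\sum_{t\in I}\omega_t(c_\ell-c_{\ell-1})(x_t)$ through four errors.

(i) *Fluctuation.* After centering, the terms $W_\ell\,\omega_{\tau_w}D_w^*$ are martingale differences bounded by $2W_\ell h_\ell/\rho$. There are at most $|I|/W_\ell$ of them. By Azuma's inequality, their sum is at most $23\sqrt\lambda\,U$ in absolute value, except with probability $2e^{-\lambda}$.

(ii) *Clipping.* The total bias is at most $|I|/(\rho T)\le U$.

(iii) *Uncovered rounds.* At most $\min\{|I|,3W_\ell\}\le\sqrt{3W_\ell|I|}$ rounds of $I$ lie outside the windows in the sum. They contribute at most $14U$.

(iv) *Incorrect replays.* We have $D_w=D^*_w$ unless some agent starts a segment in $w\cup w^+$. Under the hypothesis of the lemma, this affects at most $2NH$ windows in the sum. Each contributes at most $2W_\ell h_\ell/\rho\le16U$, since $W_\ell\le|I|$ when the sum is nonempty.

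*Summing the levels.* The differences $c_\ell-c_{\ell-1}$ telescope to $c_L-c_0$. Replacing $c_L$ by $C_i$ costs at most $3|I|/(\rho\sqrt{\alpha T})\le3U$. What remains is the sum over $I$ of
$$\omega_t\big(J_{i,t}-c_0(x_t)+C_i(x_t)\big)-f_t(a_t).$$
These terms are bounded by $3/\rho$. They have mean zero given $\mathcal F_t$, because the noise is fresh and $x_{i,t}$ is conditionally independent of $x_{-i,t}$. Their sum is at most $5U$ in absolute value, except with probability $2e^{-\lambda}$.

The total error is at most
$$L\big(23\sqrt\lambda+15+32NH\big)U+8U\le80LNH\sqrt\lambda\,U=\sigma\sqrt{|I|}.$$
A union bound over agents, intervals and indices bounds the failure probability by $\big(2NMT^2(L+1)+T\big)e^{-\lambda}\le\gamma/2$. ∎

## C. Proofs of Key Results Supporting the Lower Bound

### C.1 Proof of Lemma 6

*Admissibility.* All costs lie in $[0,1]$. Except with probability $me^{-m/2}$, every row of $Z$ has norm at most $2\sqrt m$. On this event, the first two derivatives of $g_j$ in a single agent's action are at most $1/(2T)$ in absolute value. The term $z^2/T$ then makes each core cost convex in its own action. Observer costs are affine in their own action.

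The vector $y$ is $b^{-1/2}$-Lipschitz in the joint action, so $g_j$ and $\chi_k$ are $\frac12$-Lipschitz in it. Observer costs vanish on cell boundaries and are therefore continuous across cells. It follows that every cost is $1$-Lipschitz.

*Adaptive queries.* Condition on all randomness except $Z$ and $\varphi$. Then $y_t$ is a function of $\varphi$ and $Zy_1,\dots,Zy_{t-1}$. By Gram–Schmidt, choose orthonormal vectors $v_1,\dots,v_T$ with $y_t\in\operatorname{span}(v_1,\dots,v_t)$, where $v_t$ depends only on $\varphi$ and $Zv_1,\dots,Zv_{t-1}$. By rotation invariance, the vectors $\zeta_t=Zv_t$ are independent standard Gaussians, independent of $\varphi$.

For $u\in\mathbb R^T$, define $G(u)=\cos(\varphi+\sum_tu_t\zeta_t)$ coordinatewise. Then $G(u)=g(\sum_tu_tv_t)$. For fixed $u,u'$ and $t$, each of the inequalities
$$\Big|\frac{\langle G(u),G(u')\rangle}m-\frac12e^{-\|u-u'\|^2/2}\Big|\le\frac T{\sqrt m},\qquad|\langle v_t,G(u)\rangle|\le\sqrt m\,e^{-u_t^2/2}+T\tag{12}$$
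fails with probability at most $2e^{-T^2/2}$. The first follows from Hoeffding's inequality. For the second, condition on $\varphi,\zeta_1,\dots,\zeta_{t-1}$. Then $v_t$ is fixed, and the coordinates of $G(u)$ are independent with means at most $e^{-u_t^2/2}$ in absolute value. Hoeffding's inequality applies again.

Take a union bound over an $m^{-2}$-net of the ball $\|u\|\le\sqrt m$, which has $e^{\mathcal O(T\ln T)}$ points. By Markov's inequality, $\sum_t\|\zeta_t\|^2\le m^2$ except with probability $T/m$, and in that case $G$ is $m$-Lipschitz. So (12) extends to the whole ball, with $T/\sqrt m$ replaced by $1/T$ and the additive $T$ replaced by $2T$.

Let $\mathcal E$ be the event that these bounds and the row bounds on $Z$ all hold. For large $T$, it has probability at least $1-T^{-2}$. On $\mathcal E$, write $y_s=\sum_tu_tv_t$, where $\|u\|\le\sqrt m$. Then
$$\frac{|\langle y_s,g(y_s)\rangle|}m\le\frac1m\sum_t|u_t|\big(\sqrt m\,e^{-u_t^2/2}+2T\big)\le\frac{T+2T^{3/2}}{\sqrt m}\le\frac1T.\tag{13}$$

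*Regret.* Compare a core agent of group $j$, playing $z_t$, with the constant actions $\pm1$. On $\mathcal E$, such a deviation changes $g_j$ by at most $1/T$. The agent's regret $R$ therefore satisfies
$$4R\ge\sum_tz_tg_j(y_t)+\Big|\sum_tg_j(y_t)\Big|-2 .$$
Average over the core agents, and use (13), $|g_j|\le1$ and the extended form of (12). For every round $s$, the average regret $\bar R$ satisfies
$$4\bar R\ge\frac1m\Big\langle g(y_s),\sum_tg(y_t)\Big\rangle-3\ge\frac12\sum_te^{-\|y_s-y_t\|^2/2}-4 .$$
Cells have diameter one. On $V$, choose $s$ to be a visit to a cell that is visited more than $n$ times. This gives $\bar R\ge n\mathbf 1_V/14-1$ on $\mathcal E$. Since always $\bar R\ge-T$, and $n\le T$, the claim follows. ∎

### C.2 Proof of Lemma 7

Fix an observer $k$ and number its cells in order of first visit. We may generate in advance, for each number $1,\dots,T$, a parameter $\theta$ and a sequence of Bernoulli$(\alpha(1-\delta\theta))$ draws to be used at successive visits. Given $s_k$, these $T$ objects are i.i.d. Call the first $n$ draws of a cell its *block*. Let $\mathcal D$ be the $\sigma$-field generated by the $T$ blocks, the algorithm's randomness, and the parameters and noise of all other agents.

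Call a block with $h$ ones *typical* if $|h-n\alpha|\le10\sqrt{n\alpha}\ln T$. We have $n\alpha\ge1$ and $n\alpha\delta\le\sqrt{n\alpha}$. Bernstein's inequality therefore shows that all blocks are typical with probability at least $1-T^{-2}$.

*Typical blocks reveal little.* Relative to $\theta=0$, the likelihood of a block is the polynomial
$$\mathcal L(\theta)=(1-\delta\theta)^h\Big(1+\frac{\alpha\delta\theta}{1-\alpha}\Big)^{n-h}.$$
For a typical block and complex $\theta$ with $|\theta|\le3$,
$$\log\mathcal L(\theta)=-\delta\theta\,\frac{h-n\alpha}{1-\alpha}+\mathcal O\big(\delta^2(h+n\alpha)\big)=\mathcal O(c_2\beta).$$
Choose $c_2$ so that $|\mathcal L-1|\le\beta/100$ on this disc. By Cauchy's estimate, the coefficient of $\theta^j$ in $\mathcal L$ is at most $2\cdot3^{-j}$ in absolute value. Moment matching then gives
$$\Big|\int\mathcal L\,d\nu_+-\int\mathcal L\,d\nu_-\Big|\le2\cdot3^{-r}\le2T^{-3}.$$

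Suppose that all blocks are typical. Multiplying the likelihood ratios of the $T$ blocks shows that each value of $s_k$ has probability at least $1/3$ given $\mathcal D$. Given $\mathcal D$ and $s_k$, the law of a cell's parameter has density $\mathcal L/\int\mathcal L\,d\nu_{s_k}$ with respect to $\nu_{s_k}$. This density is within $\beta/40$ of one, so
$$\big|\mathbb E[\theta^+-\bar\theta\mid\mathcal D,s_k]-s_k\beta\big|\le\beta/40.\tag{14}$$

*Regret.* Let $z_t$ be the observer's action, and let $\theta_t$ be the parameter of the cell containing $y_t$. By (6), its regret against $z^*=(1+s_k)/2$ is $\frac\delta2\sum_tX_t$, where
$$X_t=\chi_k(y_t)(z^*-z_t)(\theta_t^+-\bar\theta)\in[-1,1].$$
Let $\mathcal G_t$ be the event that all blocks are typical and that no cell of partition $k$ is visited more than $n$ times in rounds $1,\dots,t$. This event belongs to $\mathcal D$. On it, $z_t$, $y_t$ and the number of the current cell are determined by $\mathcal D$. By (14), on $\mathcal G_t$,
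$$\mathbb E[X_t\mid\mathcal D]\ge\chi_k(y_t)\cdot\frac13\cdot\frac{39\beta}{40}\big((1-z_t)+z_t\big)\ge\frac\beta4\chi_k(y_t).$$
Since $\mathbb P(\mathcal G_t^c)\le\mathbb P(V)+T^{-2}$, we obtain
$$\mathbb EX_t\ge\frac\beta4\,\mathbb E\chi_k(y_t)-2\mathbb P(V)-2T^{-2}.$$
Summing over $t$, averaging over $k$ and applying (5) proves the lemma. ∎
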